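# The Value of Foresight in Prophet Inequalities with Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prophet inequalities in which rewards are seen only through noise, and the reward model must be learned from the same sequence on which the gambler stops. The benchmark is the statistical prophet, who reads all the noisy observations before choosing. For i.i.d. features, linear rewards in dimension $d$, and Gaussian noise, we prove that the optimal competitive ratio is
$$(1+o(1))\sqrt{\frac{2}{d\log d}}.$$
The guarantee holds for every horizon and noise level, with no condition on norms, eigenvalues, or the optimal value. For arbitrary reward and observation models with $k$ latent states, the optimal ratio is $(1+o(1))\log\log k/\log k$. Both ratios are attained by a policy that waits and then accepts the first arrival whose posterior mean ranks high enough.

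## 1 Introduction

A prophet inequality measures the value of seeing the future. A gambler inspects $n$ items in turn and may accept one on arrival, while a prophet chooses after inspecting them all. For independent rewards with known laws, the gambler can secure half of the prophet's expected reward (Krengel & Sucheston, 1977; Samuel-Cahn, 1984). For i.i.d. rewards the optimal fraction is about $0.745$ (Hill & Kertz, 1982; Correa et al., 2017).

Kim & Perchet (2026) introduced a version in which the gambler must also learn. Item $i$ has a visible feature vector $x_i$ and a hidden reward $X_i=x_i^\top\theta$. The parameter $\theta$ is unknown, and the gambler sees a noisy measurement of $X_i$. For i.i.d. features, they obtain the ratio $1-1/e$ against $\mathrm{OPT}=\mathbb E\max_iX_i$, under conditions ensuring that $o(n)$ observations estimate $\theta$ accurately enough. They also show that noise can make $\mathrm{OPT}$ unreachable, even for someone who has read all the data.

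The benchmark that isolates foresight is the *statistical prophet* of Assaf, Goldstein & Samuel-Cahn (1998). This prophet receives the same observations as the gambler, but receives them in advance. When the model is known, the classical constants carry over to this benchmark. When it is unknown, foresight has a second use, because later observations reveal which earlier items were good.

**Learning over the whole horizon.** Kim and Perchet point out that stopping ends both the search and the learning. If learning finishes in $o(n)$ stages, the second effect disappears. In general, useful information may arrive only when almost all items have gone. We determine the worst-case cost of this effect, including its leading constant.

**Summary of Contributions.**

- **The optimal ratio in the noisy linear model.** With i.i.d. features and Gaussian noise, the optimal ratio against the statistical prophet is $(1+o(1))\sqrt{2/(d\log d)}$ (Theorem 4.2). The policy uses a prior on $\theta$ and needs no knowledge of the feature distribution.
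- **A prior-free form.** When the feature distribution is known, every offline selection rule can be replaced by a stopping rule that earns this fraction of its reward for all $\theta$ simultaneously (Corollary 4.3).
- **The role of the noise.** Over the class of all sub-Gaussian noise laws, the optimal ratio drops to $\Theta(1/d)$ (Proposition 4.4).
- **Arbitrary models.** With $k$ latent states and no other structure, the optimal ratio is $(1+o(1))\log\log k/\log k$. The result extends to infinite families through their bracketing entropy (Theorem 5.1).

## 2 Related Work

**Prophet Inequalities under Noisy Observations.** Assaf et al. (1998) assume that the pairs of rewards and observations are independent with known laws. Posterior means are then independent, and are never revised. An unknown common parameter destroys both properties. Kim & Perchet (2026) allow such a parameter, with a guarantee that depends on norm bounds, the smallest eigenvalue of $\mathbb E[xx^\top]$, and the size of $\mathrm{OPT}$. Where their conditions hold, their constant ratio is stronger than our worst-case ratio. To our knowledge, the optimal ratio against a statistical prophet who also has to learn was not known.

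**Prophet Inequalities under Unknown Distributions.** If i.i.d. rewards from an unknown law are observed exactly, the optimal ratio is $1/e$ (Correa et al., 2019). For mixtures of $k$ known laws, Fischer & Schewior (2026) obtain $1/e+k^{-2/3+o(1)}$. Theorem 5.1 answers the corresponding question for hidden rewards, where no constant ratio survives. Other work treats Bayesian stopping with finite priors (AmaniHamedani et al., 2026), parametric families (Kim et al., 2026), and correlation through latent variables (Immorlica et al., 2020; Correa et al., 2026).

**The Information in Additional Observations.** Our analysis bounds how much the last few observations can matter, a question that goes back to Le Cam (1974). Axelrod et al. (2020, 2022) show that $n$ samples from a Gaussian location family can imitate $n+\Theta(n/\sqrt d)$ samples in total variation. We borrow their idea of passing the sufficient statistic of a smaller sample to a rule designed for a larger one. Here the comparison must be multiplicative and must hold for arbitrary designs.

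Our hard instances have an all-or-nothing learning transition, as in Reeves et al. (2019). The Gaussian instance uses wiretap coding and soft covering (Wyner, 1975; Han & Verdú, 1993) on the unconstrained Gaussian channel (see Ingber et al., 2013).

## 3 Problem Statement

A latent parameter $\theta$ is drawn from a known prior $\pi$. Given $\theta$, the pairs $(z_i,X_i)$, $i\in[n]$, are i.i.d., with $X_i\ge0$ and $0<\mathbb EX_1<\infty$. At stage $i$ the gambler sees only $z_i$, and either accepts item $i$ or loses it. We write $\tau$ for the stopping time, with $X_{n+1}=0$. The values of the gambler and the statistical prophet are
$$V_n=\sup_\tau\mathbb E X_\tau,\qquad B_n=\mathbb E\Big[\max_{i\le n}\mathbb E[X_i\mid z_1,\dots,z_n]\Big].$$
The optimal competitive ratio of a class of instances is the infimum of $V_n/B_n$ over that class.

In the **linear model**, $\theta\in\mathbb R^d$ and
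$$z_i=(x_i,y_i),\qquad X_i=x_i^\top\theta,\qquad y_i=X_i+\sigma g_i .$$
Here $\sigma>0$, the $x_i$ are i.i.d. from $\mathcal D_x$, and the $g_i$ are i.i.d. standard Gaussians. The parameter, features, and noise are independent. We assume only that rewards are nonnegative and integrable.

Let $\rho_d$ be the optimal ratio over all $n,\sigma,\mathcal D_x$, and $\pi$. Section 4.2 removes the prior. For $d\ge2$, the proof of Lemma A.1(b) relates the two benchmarks:
$$\mathrm{OPT}-\sigma\big(\sqrt{2\log d}+1\big)\le B_n\le\mathrm{OPT}.$$

**Notation.** Let $\mu_{i,t}=\mathbb E[X_i\mid z_1,\dots,z_t]$. Let $B_t^K$ be the expected sum of the $K$ largest of $\mu_{1,t},\dots,\mu_{t,t}$, and let $B_t=B_t^1$. These quantities are nondecreasing in $t$, by Jensen's inequality. Ties are broken by independent uniform marks, which we regard as part of the $z_i$. Logarithms are natural, and
$$\Lambda=\sqrt{\tfrac12\,d\log d}.$$

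## 4 The Linear Setting

### 4.1 Explore-then-Decide with Posterior Ranking

#### 4.1.1 Strategy

**Exploration.** The gambler rejects the first $\ell$ items. In our applications $\ell$ is close to $n$.

**Decision by Posterior Rank.** At each later stage, the gambler re-evaluates all items seen so far, including the rejected ones. The current item is accepted if it is among the best $K$.

> **Algorithm 1: Explore-then-Decide with Posterior Ranking**
>
> **Input:** exploration length $\ell<n$; list size $K\le\ell+1$.
>
> Observe and reject items $1,\dots,\ell$.
>
> For $t=\ell+1,\dots,n$: observe $z_t$, and stop if $\mu_{t,t}$ is among the $K$ largest of $\mu_{1,t},\dots,\mu_{t,t}$.

Solving the offline problem on each prefix is a standard technique for secretary problems (Kesselheim et al., 2013). It still applies when the ranking of old items changes over time.

#### 4.1.2 Theoretical Analysis

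The policy collects the area under the end of the curve $t\mapsto B_t^K/t$ (see Appendix A.1 for the proof).

**Lemma 4.1.** *If the pairs $(z_i,X_i)$ are exchangeable, Algorithm 1 satisfies*
$$\mathbb EX_\tau\ge\Big(1-K\,\frac{n-\ell-1}{\ell+1}\Big)\sum_{t=\ell+1}^n\frac{B_t^K}{t}.$$

It remains to find how abruptly this curve can rise, and whether another policy can do better. Our main theorem settles both questions (see Appendices A.2 and A.3).

**Theorem 4.2.** *As $d\to\infty$,*
$$\rho_d=(1+o(1))\sqrt{\frac{2}{d\log d}}.$$
*More precisely, the following hold with $o(1)$ terms that depend only on $d$.*

*(i) Let $\varepsilon=(\log d)^{-1/10}$. On every instance of the linear model, Algorithm 1 with $K=1$ and $\ell=\lfloor(1-\varepsilon)n\rfloor$ satisfies $\mathbb EX_\tau\ge(1-o(1))B_n/\Lambda$.*

*(ii) There are instances indexed by $n$, with finitely supported priors and with features and parameters bounded uniformly in $n$, such that $\limsup_{n\to\infty}V_n/B_n\le(1+o(1))/\Lambda$.*

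For (i), we delete observations one at a time and bound the prophet's total loss. Observations of small leverage contribute, to first order, half a centered $\chi^2_d$ variable. Observations of large leverage are few. Either their rewards are small, so that they carry little information, or choosing one of them at random is already profitable.

The constant has the following interpretation. Suppose the prophet identifies a good item with small probability $p$. At worst, that probability decays over a fraction $1/\sqrt{d\log(1/p)}$ of the horizon. Smaller $p$ thus makes the instance harder, until guessing, which earns about $1/d$, becomes the gambler's best option. The two effects balance at $p=d^{-1/2+o(1)}$.

### 4.2 Guarantees without a Prior

Suppose now that $\mathcal D_x$ is known and $\theta$ is fixed but unknown, as in Kim & Perchet (2026). Let $\Theta$ be the set of parameters for which $x^\top\theta$ is nonnegative and integrable under $\mathcal D_x$. An *offline rule* chooses an index after reading $z_1,\dots,z_n$ (see Appendix A.4 for the proof).

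**Corollary 4.3.** *For every $n,\sigma,\mathcal D_x$ and every offline rule $a$, there is a randomized stopping rule $\tau$ such that*
$$\mathbb E_\theta X_\tau\ge\rho_d\,\mathbb E_\theta X_a\qquad\text{for all }\theta\in\Theta.$$
*No constant larger than $\rho_d$ has this property.*

### 4.3 Other Noise Laws, Arrival Orders, and Window Access

A tail bound on the noise is not enough for Theorem 4.2 (see Appendix A.5 for the proof).

**Proposition 4.4.** *If the Gaussian noise is replaced by any known i.i.d. noise, then $V_n\ge B_n/(6d)$. For $d\ge2$, the infimum of $V_n/B_n$ over instances with symmetric noise in $[-1,1]$ is at most $1/(d-1)$.*

**Remark 4.5.** The proof of Theorem 4.2(i) uses only that the features are exchangeable and independent of the parameter and noise. It therefore covers non-identical feature distributions in uniformly random order. Part (ii) remains true if the gambler may accept any of the last $w_n=o(n)$ items, so such a window does not improve the asymptotic ratio.

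## 5 General Observation Models

We now allow any relation between observations and rewards. Suppose $z_i$ has density $p_\theta$ with respect to a fixed measure. An instance has **entropy at most $H$** if there are probability densities $q_1,\dots,q_k$ and a number $\zeta\ge0$ such that
$$\log k+n\zeta\le H,\qquad\text{and for every $\theta$ there is $c\in[k]$ with }p_\theta\le e^\zeta q_c.$$
A model with $k$ latent states has entropy at most $\log k$. The definition places no restriction on rewards (see Appendices A.6 and A.7 for the proof of the next theorem).

**Theorem 5.1.** *As $H\to\infty$, the optimal competitive ratio over instances of entropy at most $H$ is $(1+o(1))\log H/H$. More precisely:*

*(i) Algorithm 1, with $\ell$ and $K$ depending only on $n$ and $H$, satisfies $\mathbb EX_\tau\ge(1-o(1))\frac{\log H}{H}B_n$ on every such instance.*

*(ii) For every $n\ge k$, some instance with $k$ latent states has $V_n/B_n\le(1+o(1))\frac{\log\log k}{\log k}$, as $k\to\infty$.*

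The factor $\log H$ comes from using a long list. The proof completes the observed data with simulated data, and lists the items that the prophet would plausibly choose. A list of size $K=H^{1-o(1)}$ makes up for $\log K$ nats of missing information. The gambler can afford this list because the decision phase is short.

## 6 Conclusion

When a reward model is learned during a single run, foresight is worth a factor of $(1+o(1))\sqrt{\frac12d\log d}$ in the Gaussian linear model, and $(1+o(1))H/\log H$ in models of entropy $H$. These results are information-theoretic: Algorithm 1 needs posterior means, and Corollary 4.3 is an existence statement. Our hard instances use long horizons and specially constructed priors. The optimal ratio for short horizons, and the class of priors that admit a dimension-free ratio, remain open.

## A Appendix

### A.1 Proof of Lemma 4.1

Let $\mathcal G_t$ be generated by the unordered collection $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_n$. Let $A_t$ be the event that item $t$ is among the best $K$ at stage $t$.

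By exchangeability, the posterior mean of an item at stage $t$ depends only on its own observation and the unordered collection. Given $\mathcal G_t$, the last arrival is uniform in that collection. Hence
$$\mathbb P(A_t\mid\mathcal G_t)=K/t,\qquad\mathbb E[\mu_{t,t}\mathbf 1_{A_t}]=B_t^K/t.$$
For $u<t$, the variable $\mu_{t,t}\mathbf 1_{A_t}$ is $\mathcal G_u$-measurable. Therefore
$$\mathbb EX_\tau\ge\sum_{t>\ell}\mathbb E\Big[\mu_{t,t}\mathbf 1_{A_t}\Big(1-\sum_{\ell<u<t}\mathbf 1_{A_u}\Big)\Big]=\sum_{t>\ell}\frac{B_t^K}{t}\Big(1-\sum_{\ell<u<t}\frac Ku\Big),$$
which gives the claim. ∎

### A.2 Proof of Theorem 4.2(i)

Rescale so that $\sigma=1$, and assume that $d$ exceeds a large absolute constant. By Lemma 4.1, it suffices to show
$$B_n\le(1+o(1))\,\Lambda\,\Sigma,\qquad\text{where }\Sigma=\sum_{t=\ell+1}^nB_t/t.\tag{1}$$
This is immediate for $n\le\sqrt d$, so assume $n>\sqrt d$.

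We prove (1) conditionally on the unordered list of features, and then average. Thus the items have fixed features and nonnegative integrable rewards, and arrive in uniformly random order. Let $S_t$ be the set of the first $t$ arrivals.

For a set $S$ of items and a measurable $G\subseteq\mathbb R^d$, define
$$b(S,G)=\max_a\mathbb E[X_a\mathbf 1\{\theta\in G\}],$$
where $a\in S$ is chosen from $(y_i)_{i\in S}$. The maximum is attained by maximizing the conditional expectation, and randomization does not increase it. Put $b(S)=b(S,\mathbb R^d)$, so that $B_t=\mathbb E\,b(S_t)$.

Let $P$ be the orthogonal projection of $\mathbb R^S$ onto $\mathcal V=\{(x_i^\top\vartheta)_{i\in S}:\vartheta\in\mathbb R^d\}$. The *leverage* of $i$ in $S$ is
$$h_i=P_{ii}=\max\{v_i^2:v\in\mathcal V,\ \|v\|\le1\}.$$
Leverages lie in $[0,1]$, sum to at most $d$, and do not decrease when other items are removed. Define
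$$S^+=\{i\in S:h_i>\varepsilon\},\qquad W_S=\sum_{i\in S^+}X_i,\qquad M_S=\max_{i\in S}X_i,$$
and set $\kappa=\sqrt{2\log d}+1$ and $D=\sqrt d\,(\log d)^{1/4}$.

**Lemma A.1.** *For every nonempty $S$:*

*(a) $\mathbb EM_S\le d\,b(S)$;*

*(b) $\mathbb E(M_S-\kappa)^+\le b(S)$;*

*(c) $\mathbb EW_S\le(d/\varepsilon)\,b(S)$.*

*Proof.* Every $i\in S$ has $\mathbb EX_i\le b(S)$. Since $|S^+|\le d/\varepsilon$, this gives (c).

For (a), choose among the features a basis of their span with maximal volume. This is a barycentric spanner (Awerbuch & Kleinberg, 2008): by Cramer's rule, every feature has coordinates in $[-1,1]$ in this basis. As rewards are nonnegative, $M_S$ is at most the sum of the rewards of the basis items.

For (b), let $a$ maximize $(Py)_i=X_i+(Pg)_i$. Then $\mathbb E[X_a\mid\theta]\ge M_S-\mathbb E\max_i(Pg)_i$, where $(Pg)_i\sim N(0,h_i)$. With $u=\sqrt{2\log d}\ge1$,
$$\mathbb E\max_i(Pg)_i\le u+\sum_{i:h_i>0}\sqrt{h_i}\,e^{-u^2/(2h_i)}\le u+e^{-u^2/2}\sum_ih_i\le\kappa.$$
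The middle step uses that $h^{-1/2}e^{-u^2/(2h)}$ increases on $(0,1]$. Since also $X_a\ge0$, (b) follows. ∎

The next lemma is the main estimate. It uses the following theorem of Paouris & Valettas (2018). There is an absolute $c>0$ such that every nonconstant, convex, square-integrable function $F$ of a standard Gaussian vector satisfies
$$\mathbb P\big(F\le\mathbb EF-t\sqrt{\operatorname{Var}F}\big)\le e^{-ct^2}\qquad\text{for all }t>1.\tag{2}$$

**Lemma A.2.** *Suppose $|S|\ge2$ and $W_S\le D$ whenever $\theta\in G$. Then*
$$\sum_{i\in S}\big(b(S,G)-b(S\setminus i,G)\big)\le\Lambda'\,b(S)+4\,\mathbb EM_S,$$
*where $\Lambda'=\Lambda+\sqrt\varepsilon\,\Lambda+2D+\sqrt d=(1+o(1))\Lambda$.*

*Proof.* Since $Py$ is sufficient for $\theta$, some optimal rule for $b(S,G)$ has the form $a=a(Py)$. Put $\phi=X_a\mathbf 1\{\theta\in G\}$. For each $i$, we simulate this rule without $y_i$.

*Small leverage.* Let $i\notin S^+$, and write $v_j=Pe_j$. Then $X_j=\langle v_j,X\rangle$, and $\sum_jv_jv_j^\top$ is the identity on $\mathcal V$. Given $\theta$, the least squares estimate of $X\in\mathcal V$ from $(y_j)_{j\ne i}$ has law $N(X,(I-v_iv_i^\top)^{-1})$ on $\mathcal V$, whereas $Py\sim N(X,I)$. We pass this estimate to $a$. The ratio of the two densities, evaluated at $Py$, is
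$$L_i=\sqrt{1-h_i}\;e^{s_i^2/2},\qquad s_i=(Pg)_i.$$

*Large leverage.* For $i\in S^+$, we replace $y_i$ by an independent standard Gaussian. The density ratio is at least
$$L_i=\min\{1,e^{-X_ig_i-X_i^2/2}\}.$$

In both cases, if the simulated rule returns $i$, we choose any other item. A change of measure gives $b(S\setminus i,G)\ge\mathbb E[\phi L_i\mathbf 1\{a\ne i\}]$. The sum in the lemma is therefore at most
$$\mathbb E\Big[\phi\Big(\sum_{i\in S}(1-L_i)+\max_{i\in S}L_i\Big)\Big].\tag{3}$$

Let $R(s)=e^{s^2/2}-1-s^2/2$, which is convex, and put
$$Q=\tfrac12\sum_{i\notin S^+}\sqrt{1-h_i}\,s_i^2,\qquad F=\sum_{i\notin S^+}\sqrt{1-h_i}\,R(s_i).$$
Since $\mathbb EL_i=1$ for $i\notin S^+$, the factor multiplying $\phi$ in (3) equals $Z_1+Z_2+Z_3+Z_4$, where
$$Z_1=\mathbb EQ-Q,\quad Z_2=\mathbb EF-F,\quad Z_3=\sum_{i\in S^+}(1-L_i),\quad Z_4=\max_iL_i.$$
Let $(u_1,u_2,u_3,u_4)=(\Lambda,\sqrt\varepsilon\Lambda,2D,\sqrt d)$. We claim that, for each fixed $\theta\in G$,
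$$\mathbb E_g(Z_j-u_j)^+\le1,\qquad j=1,\dots,4.\tag{4}$$

1. We have $Q=\frac12g^\top Ag$, where $A$ has at most $d$ nonzero eigenvalues, all in $[0,1]$. The inequality $x-\log(1+x)\le x^2/2$ for $x\ge0$ gives $\mathbb Ee^{\lambda Z_1}\le e^{\lambda^2d/4}$ for $\lambda>0$. Taking $\lambda=2\Lambda/d$,
$$\mathbb E(Z_1-\Lambda)^+\le\lambda^{-1}e^{\lambda^2d/4-\lambda\Lambda}=(2\log d)^{-1/2}\le1.$$

2. We have $|R'(s)|\le\frac12|s|^3e^{s^2/2}$. Thus $\mathbb ER'(s_i)^2\le Ch_i^3$ for $h_i\le\varepsilon\le1/4$, with $C$ absolute. Since $P$ is a contraction, the Gaussian Poincaré inequality gives
$$\operatorname{Var}F\le\sum_{i\notin S^+}\mathbb ER'(s_i)^2\le C\varepsilon^2d.$$
The function $F$ is convex, so (2) gives $\mathbb P(Z_2\ge v)\le e^{-c'v^2/(\varepsilon^2d)}$ for $v\ge u_2$. Integrating, $\mathbb E(Z_2-u_2)^+\le O(\sqrt d)\,d^{-c'/(2\varepsilon)}\le1$.

3. The terms of $Z_3$ are independent and lie in $[0,1]$. The mean of term $i$ is the total variation distance between $N(0,1)$ and $N(X_i,1)$, which is at most $X_i$. Hence $\mathbb Ee^{Z_3}\le e^{(e-1)D}$, and $\mathbb E(Z_3-2D)^+\le e^{(e-3)D}\le1$.

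4. Let $v\ge e$. Only items with $0<h_i\le\varepsilon$ can have $L_i>v$. For these,
$$\mathbb P(L_i>v)\le v^{-1/h_i}\le v^{-4}e^{4-1/h_i}\le4h_iv^{-4}.$$
A union bound and integration give $\mathbb E(Z_4-\sqrt d)^+\le\frac43d^{-1/2}\le1$.

This proves (4). Since $0\le\phi\le M_S\mathbf 1\{\theta\in G\}$ and $\mathbb E\phi\le b(S)$, we obtain $\mathbb E[\phi Z_j]\le u_jb(S)+\mathbb EM_S$. Summing over $j$ proves the lemma. ∎

**Deleting the last observations.** Let $t_0=\lfloor(1-d^{-1/2})n\rfloor$. Then $n/2\le\ell\le t_0$ and $n/\sqrt d\le n-t_0\le2n/\sqrt d$. Write $M=M_{S_n}$, and define
$$G_t=\{\theta:W_{S_u}\le D\text{ for all }t\le u\le n\},\qquad G_{n+1}=\mathbb R^d.$$
The set $G_t$ is determined by $S_t,\dots,S_n$. Given these sets, $S_{t-1}$ is obtained by deleting a uniform element of $S_t$. For $t>t_0$, we first shrink $G_{t+1}$ to $G_t$ and then apply Lemma A.2:
$$\mathbb E\,b(S_t,G_{t+1})\le\mathbb E\,b(S_{t-1},G_t)+\frac{\Lambda'B_t+4\mathbb EM}{t}+\mathbb E[M\mathbf 1\{\theta\in G_{t+1}\setminus G_t\}].$$
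Sum over $t_0<t\le n$. With $\mathcal B=\{\theta\notin G_{t_0+1}\}$, this gives
$$B_n\le B_{t_0}+\Lambda'\Sigma+\frac{16}{\sqrt d}\,\mathbb EM+\mathbb E(M-\kappa)^++\kappa\,\mathbb P(\mathcal B).\tag{5}$$

Given $\theta$, the set $S_\ell$ contains a best item with probability at least $1/2$. Lemma A.1(a,b) therefore gives
$$\mathbb EM\le2dB_\ell,\qquad\mathbb E(M-\kappa)^+\le2B_\ell.$$

On $\mathcal B$, let $u>t_0$ be the largest index with $W_{S_u}>D$. Condition on $\theta$, on $u$, and on $S_u,\dots,S_n$. Each item of $S_u^+$ belongs to $S_\ell$ with probability $\ell/u\ge1/2$, and it then belongs to $S_\ell^+$. Thus $\mathbb EW_{S_\ell}\ge\frac D2\mathbb P(\mathcal B)$, and Lemma A.1(c) gives
$$\mathbb P(\mathcal B)\le\frac{2d}{\varepsilon D}B_\ell.$$

Finally, monotonicity of $B_t$ gives $B_{t_0}\le\sqrt d\,\Sigma$ and $B_\ell\le\Sigma/\varepsilon$. Substituting into (5),
$$B_n\le\Big(\Lambda'+\sqrt d+\frac{32\sqrt d+2}{\varepsilon}+\frac{2\kappa d}{\varepsilon^2D}\Big)\Sigma.$$
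The terms after $\Lambda'$ sum to $O(\sqrt d\,(\log d)^{9/20})=o(\Lambda)$. This proves (1). ∎

### A.3 Proof of Theorem 4.2(ii)

Take $\sigma=1$ and fix $\beta\in(0,1/2)$. Set
$$m=\lfloor d/\log d\rfloor,\quad r=d-m,\quad\eta=1/\log d,\quad w=2\sqrt{\beta r\log d}.$$
We first construct a label that becomes partly decodable only when nearly all the data have arrived.

Consider a random pair $(\xi,J)\in\mathbb R_+^r\times[m]$ with $J$ uniform. For $s\in(0,1]$, let $Y_s=\xi+g/\sqrt s$, with $g$ an independent standard Gaussian vector. Let $q$ be the best probability of guessing $J$ from $Y_1$, and let
$$\psi(s)=\mathbb E\sum_{j=1}^m\big(\mathbb P(J=j\mid Y_s)-1/m\big)^+.$$

**Lemma A.3.** *There is a finitely supported pair $(\xi,J)$ such that, as $d\to\infty$,*
$$\frac1{m\eta}+\int_0^1\psi(s)\,ds\le(1+o(1))\frac{2q}{w}.$$

*Proof.* In this proof, $F$ is the distribution function of $\chi^2_r$. Put $a=r-2-w$ and $p=F(a)$.

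*Estimates for $F$.* Cramér's moderate deviation theorem gives $\log F(r-v)=-(1+o(1))v^2/(4r)$ for $\sqrt r\ll v\ll r$. Hence $p=d^{-\beta+o(1)}$ and $-\log F(a-w)=O(\log d)$. Since $\log F$ is concave,
$$0\le\log F(a)-\log F(a-8\log m)\le\frac{8\log m}{w}\,O(\log d)=o(1).\tag{6}$$
For $u\in(0,a]$, we have $F''(u)/F'(u)=(r-2-u)/(2u)\ge w/(2r)$. Integrating $F''\ge\frac w{2r}F'$ twice gives $p\ge\frac w{2r}\int_0^aF$. Consequently,
$$\int_0^1F(a+r\log s)\,ds\le\frac1r\int_0^aF(u)\,du\le\frac{2p}{w}.\tag{7}$$

*The code.* Let $f_s$ be the density of $g/\sqrt s$, and let $\gamma=(2\pi)^{-r/2}e^{-a/2}$. Then
$$\mathbb P\big(f_s(g/\sqrt s)>\gamma\big)=F(a+r\log s).$$
Take a cube $\mathcal C\subset\mathbb R_+^r$ of volume $|\mathcal C|=N/(\gamma m^2)$. For each label $j\in[m]$, draw $N$ independent uniform codewords in $\mathcal C$. Let $\xi$ be a uniformly chosen codeword and $J$ its label.

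Averaged over the code, $\xi$ is uniform on $\mathcal C$. We may therefore choose $N$ so large that $\int_0^1\mathbb P(Y_s\notin\mathcal C)\,ds\le1/m$. Below, $\mathbb Eq$ and $\mathbb E\psi$ denote averages over the code.

*Decoding at $s=1$.* Output the label of a codeword $c$ with $f_1(Y_1-c)>m^4\gamma$, if there is one. The true codeword passes this test with probability $F(a-8\log m)$. By Markov's inequality, the expected number of other codewords that pass is at most $mN/(|\mathcal C|m^4\gamma)=1/m$. By (6),
$$\mathbb Eq\ge(1-o(1))p.\tag{8}$$

*Information at earlier times.* Let $P_j(y)=\frac1N\sum_{c\text{ of label }j}f_s(y-c)$, and let $P$ be the average of the $P_j$. Then $\psi(s)=\frac1m\sum_j\int(P_j-P)^+$.

Define $\tilde P_j$ by discarding the summands with $f_s(y-c)>\gamma$ and restricting to $y\in\mathcal C$. Let $\tilde P$ be the average of the $\tilde P_j$. Since $\tilde P\le P$,
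$$(P_j-P)^+\le(P_j-\tilde P_j)+|\tilde P_j-\tilde P|.$$
For fixed $y\in\mathcal C$, the variables $\tilde P_j(y)$ are i.i.d. with variance at most $\gamma/(N|\mathcal C|)$. Thus $\mathbb E\int|\tilde P_j-\tilde P|\le\sqrt{\gamma|\mathcal C|/N}=1/m$, and
$$\mathbb E\psi(s)\le F(a+r\log s)+\mathbb P(Y_s\notin\mathcal C)+1/m.$$
By (7), $\mathbb E\int_0^1\psi\le2p/w+2/m$. Since $\beta<1/2$, we have $1/(m\eta)=o(p/w)$. Together with (8), this proves the inequality on average over codes, and hence for some code. ∎

**The stopping instance.** Fix $d$ and this code, and let $n\to\infty$. Put $v=n^{-1/4}$ and $\theta=(\xi,ve_J)\in\mathbb R^r\times\mathbb R^m$. There are two kinds of feature.

- For each $j\in[m]$, with probability $\eta/n$, the item is a *ticket* of type $j$. Its feature is $(0,e_j)$ and its reward is $v\mathbf 1\{J=j\}$.
- Otherwise the item is a *clue*. Its feature is $(\sqrt{r/n}\,e_u,0)$, with $u$ uniform in $[r]$. Its reward is $O(n^{-1/2})=o(v)$.

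The information matrix for $\xi$ from the clues in the first $\lfloor sn\rfloor$ stages converges in probability to $sI$. Their least squares estimate is sufficient. Given $\theta$ and the features, its law therefore converges to that of $Y_s$ in total variation, in probability.

The prophet guesses $J$ from the clues and takes a ticket of the guessed type if one appeared. Given $\theta$, the presence of a winning ticket depends only on the features, and its probability tends to $1-e^{-\eta}$. Hence
$$\liminf_{n\to\infty}B_n/v\ge(1-e^{-\eta})\,q.\tag{9}$$

For the gambler, replace the measurements of all tickets by pure noise. This changes the joint law of $\theta$ and the data by at most $v\eta$ in total variation. All rewards are at most $v$ for large $n$, so every policy's value changes by $o(v)$.

Let $\pi_t$ be the posterior of $J$ given the clues before stage $t$. A ticket of type $j$ arriving at stage $t$ now has posterior mean $v\pi_t(j)$, which is at most $v/m+v(\pi_t(j)-1/m)^+$. At most one item is accepted, so
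$$\frac{V_n}{v}\le\frac1m+\frac\eta n\sum_{t=1}^n\mathbb E\sum_j\big(\pi_t(j)-1/m\big)^++o(1).\tag{10}$$
By bounded convergence, the right side tends to $1/m+\eta\int_0^1\psi$. Combining this with (9) and Lemma A.3,
$$\limsup_{n\to\infty}\frac{V_n}{B_n}\le(1+o(1))\frac2w=\frac{1+o(1)}{\sqrt{\beta d\log d}}\qquad(d\to\infty).$$
Letting $\beta\uparrow1/2$ sufficiently slowly with $d$ proves (ii).

With a window of size $w_n=o(n)$, the decision about ticket $t$ is made by stage $t+w_n$. Then (10) holds with $\pi_t$ computed from the clues up to stage $\min\{n,t+w_n\}$. The limit is unchanged, which proves the claim about windows in Remark 4.5. ∎

### A.4 Proof of Corollary 4.3

Let $\mathbb P_0$ be the law of the data when $\theta=0$. Every $\mathbb P_\theta$ has a density with respect to $\mathbb P_0$.

A randomized stopping rule is a tuple of stopping probabilities $u_t(z_1,\dots,z_t)\ge0$ with $\sum_tu_t\le1$. These tuples form a convex, weak-star compact subset of $L^\infty(\mathbb P_0)^n$. For $\theta\in\Theta$, the value $\mathbb E_\theta X_\tau=\sum_t\mathbb E_\theta[u_tX_t]$ is linear and weak-star continuous. By compactness, it suffices to satisfy the inequalities for finitely many $\theta$.

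If this were impossible, separation in finite dimensions would give a prior on those parameters such that
$$V_n<\rho_d\,\mathbb EX_a\le\rho_dB_n.$$
This contradicts the definition of $\rho_d$. Conversely, suppose a constant $\rho$ has the stated property. Apply it to the statistical prophet of any prior and integrate over $\theta$. This gives $V_n\ge\rho B_n$, so $\rho\le\rho_d$. ∎

### A.5 Proof of Proposition 4.4

Lemma A.1(a) does not use the noise law, so $B_t\ge\frac1d\mathbb E\max_{i\le t}X_i\ge\frac t{dn}B_n$. Lemma 4.1 with $K=1$ and $\ell=\lfloor3n/4\rfloor$ gives $V_n\ge\frac23\cdot\frac1{4d}B_n$.

For the upper bound, let $m=d-1$, let $k\ge2$ be a multiple of $m$, and fix $\eta>0$. Let $\xi$ be uniform on $[k]$, and let $J\in[m]$ be congruent to $\xi$ modulo $m$. For an integer $R$, put $N=kR^2$, $v=1/R$, and $\theta=(\xi/N,ve_J)$. The noise is uniform on
$$\{j/N:\ j\in\mathbb Z,\ |j|\le N,\ k\nmid j\}.$$
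Take $n=\lceil k\log k+k\log\log k\rceil$ with $k$ large. Each ticket $(0,e_j)$ has probability $\eta/n$. All other items are clues with feature $(1,0)$ and reward at most $v^2$.

First let $R\to\infty$. A winning ticket shifts $Ny_i$ by $kR$, which is a multiple of $k$ and is $o(N)$. Its measurement thus becomes pure noise, up to vanishing total variation. For a clue, $Ny_i$ becomes uniform on the integers of $[-N,N]$ outside the residue class of $\xi$. In the limit, each clue just excludes one uniformly random wrong value of $\xi$. The posterior is uniform on the surviving values.

Next let $k\to\infty$. By the coupon collector estimates, $\xi$ is the only survivor at stage $n$ with probability tending to one. At stage $\lfloor sn\rfloor$, for fixed $s<1$, the number of survivors tends to infinity in probability. Given their number, the wrong survivors form a uniformly random subset, so the posterior of $J$ tends to the uniform law.

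The arguments for (9) and (10) now bound the limiting ratio by $1/(m(1-e^{-\eta}))$. Let $\eta\to\infty$. ∎

### A.6 Proof of Theorem 5.1(i)

All asymptotics are as $H\to\infty$, uniformly over instances. If $n<H/\log H$, take $\ell=n-1$ and $K=n$. The policy accepts the last item and earns $\mathbb EX_n\ge B_n/n$.

Otherwise, set
$$s=\Big\lceil\frac{n\sqrt{\log H}}{H}\Big\rceil,\quad T=\Big\lfloor\frac ns\Big\rfloor,\quad U=\Big\lceil\frac{T\log^2H}{H}\Big\rceil,\quad K=\Big\lfloor\frac H{\log^3H}\Big\rfloor,$$
and let $\ell=n-Us$ and $A=\log K$. We have $T\le H/\sqrt{\log H}$. If $s=1$, then $T=n\ge H/\log H$. If $s\ge2$, then $T\ge H/(2\sqrt{\log H})-1$. In both cases $U/T\le2\log^2H/H$, so $KU/T\to0$. By Lemma 4.1, it suffices to prove
$$\sum_{t>\ell}B_t^K\ge(1-o(1))\frac{n\log H}{H}B_n.\tag{11}$$

**Predicting blocks.** Split the last $sT$ observations into consecutive blocks $Z_1,\dots,Z_T$ of size $s$. Write $P_\theta=p_\theta^{\otimes s}$ and $Q_c=q_c^{\otimes s}$. We use the Soft-Bayes update of Orseau et al. (2017):
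$$\omega_1(c)=\frac1k,\qquad\bar Q_j=\sum_c\omega_j(c)Q_c,\qquad\omega_{j+1}(c)=\frac{\omega_j(c)}2\Big(1+\frac{Q_c(Z_j)}{\bar Q_j(Z_j)}\Big).$$
Each $\omega_j$ is a probability vector. From $\omega_{T+1}(c)\le1$, we get for every $c$
$$\sum_{j=1}^T\log^+\frac{Q_c(Z_j)}{\bar Q_j(Z_j)}\le\log k+T\log2.$$

Let $a$ be the statistical prophet's rule. The item it selects does not depend on the order of the observations. For each of the $T$ blocks $Z$, define its cost under predictor $j$ by
$$C_j(Z)=\log^+\frac{P_\theta(Z)}{\bar Q_j(Z)}+2A\,\mathbf 1\{Z\text{ contains the item selected by }a\}.$$
Choosing $c$ with $p_\theta\le e^\zeta q_c$ shows that, almost surely,
$$\sum_{j=1}^TC_j(Z_j)\le H+T\log2+2A=(1+o(1))H.\tag{12}$$

Let $J=\lfloor(1-1/\log H)T\rfloor$, so that $J\le T-U$. For $j\le J$, let $\nu_j$ be the smallest $u\in[U]$ such that the last $u$ blocks have total $C_j$-cost greater than $A$. Set $\nu_j=U$ if there is none.

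**Simulating missing blocks.** Fix $j\le J$ and $0\le u<U$. Given the first $n-us$ observations, draw the remaining $u$ blocks independently from $\bar Q_j$ and apply $a$. For $i\le n-us$, let $r_i$ be the conditional probability that this selects $i$.

The weights $\min\{1,Kr_i\}$ depend only on the observed data, lie in $[0,1]$, and sum to at most $K$. Hence
$$B^K_{n-us}\ge\mathbb E\sum_{i\le n-us}X_i\min\{1,Kr_i\}.$$
Integrating over the last $u$ blocks,
$$\min\{1,Kr_i\}\ge\int\mathbf 1\{a=i\}\min\{P_\theta^{\otimes u},K\bar Q_j^{\otimes u}\}.$$
On $\{\nu_j>u\}$, the last minimum equals $P_\theta^{\otimes u}$, and $a\le n-us$. Given $\theta$, the last $u$ blocks are independent of the earlier observations and rewards. Therefore
$$B^K_{n-us}\ge\mathbb E[X_a\mathbf 1\{\nu_j>u\}].$$
By monotonicity in $t$,
$$\sum_{t>\ell}B_t^K\ge B_n^K+s\sum_{u=1}^{U-1}B_{n-us}^K\ge\mathbb E\big[X_a\big(1+s(\nu_j-1)\big)\big].\tag{13}$$

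**Bounding $\nu_j$.** Let $\mathcal H$ be generated by $\theta$, the first $n-sT$ pairs $(z_i,X_i)$, and the unordered collection of blocks together with their rewards. Then $X_a$ is $\mathcal H$-measurable, and the blocks are in uniformly random order given $\mathcal H$.

Write $\mathbb E_j$ and $\mathbb P_j$ for conditioning on $\mathcal H$ and $Z_1,\dots,Z_{j-1}$. This fixes the function $C_j$. Let $\bar C_j=\mathbb E_jC_j(Z_j)$ be its average over the remaining $N=T-j+1\ge T/\log H$ blocks.

Reading these blocks from the end is sampling without replacement. Costs are nonnegative, so each of the first $U$ draws has conditional mean cost at most $N\bar C_j/(N-U)=(1+o(1))\bar C_j$. Summing up to the stopping time $\nu_j$,
$$(1+o(1))\,\bar C_j\,\mathbb E_j\nu_j\ge A\,\mathbb P_j(\nu_j<U)\ge A\Big(1-\frac{\mathbb E_j\nu_j}U\Big).$$
Thus
$$\mathbb E_j\nu_j\ge\Big((1+o(1))\frac{\bar C_j}{A}+\frac1U\Big)^{-1}.$$
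The right side is convex in $\bar C_j$. By (12), $\sum_{j\le J}\mathbb E[\bar C_j\mid\mathcal H]\le(1+o(1))H$. Jensen's inequality now gives
$$\frac1J\sum_{j\le J}\mathbb E[\nu_j\mid\mathcal H]\ge\Big((1+o(1))\frac H{JA}+\frac1U\Big)^{-1}=(1-o(1))\frac{T\log H}{H}.$$

Average (13) over $j\le J$, and recall that $\mathbb EX_a=B_n$. If $s=1$, then $T=n$ and (11) follows. If $s\ge2$, then $T\log H/H\to\infty$ and $sT=(1-o(1))n$, so (11) follows again. ∎

### A.7 Proof of Theorem 5.1(ii)

Let $\theta$ be uniform on $[k]$, and set
$$\eta=1/\log\log k,\qquad\lambda=\log(k/\eta),\qquad\alpha=\eta/\log k.$$
Each observation consists of a ticket and a list, drawn independently. The ticket has type $j$ with probability $\eta/n$ for each $j\in[k]$, and is blank otherwise. The list includes each state other than $\theta$ independently with probability $1-e^{-\lambda/n}$. The reward is $1$ if the ticket has type $\theta$, and $0$ otherwise.

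After $t$ stages, the posterior is uniform on the $N_t$ states that have not been listed, where
$$N_t\sim1+\mathrm{Bin}(k-1,e^{-\lambda t/n}).$$
Since $\mathbb P(N_n>1)\le ke^{-\lambda}=\eta$,
$$B_n\ge(1-\eta)(1-e^{-\eta})=(1-o(1))\eta.$$

For the gambler,
$$V_n\le\alpha+\sum_{t=1}^n\mathbb E(\mu_{t,t}-\alpha)^+=\alpha+\frac\eta n\sum_{t=1}^n\mathbb E(1-\alpha N_t)^+.$$
We have $\mathbb E[1/N_t]\le e^{\lambda t/n}/k=e^{-\lambda(1-t/n)}/\eta$, and $(1-x)^+\le\min\{1,1/x\}$ for $x>0$. Therefore
$$\frac{V_n}\eta\le\frac\alpha\eta+\frac1n+\int_0^\infty\min\Big\{1,\frac{e^{-\lambda u}}{\alpha\eta}\Big\}\,du=\frac1{\log k}+\frac1n+\frac{1+\log(1/(\alpha\eta))}{\lambda}.$$
For $n\ge k$, the right side is $(1+o(1))\log\log k/\log k$, which proves (ii). Taking $k=\lfloor e^H\rfloor$ matches part (i). ∎
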